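\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mp}{\mathfrak{M}_{1}}
\newcommand{\Ms}{\mathfrak{M}_{\leq 1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\dGAB}{d_{\mathrm{GAB}}}

\title{Characterization of Divergences with a Transformed Product Term:\\ Rigidity of the Generalized Alpha-Beta Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

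\begin{document}
\maketitle

\begin{abstract}
A generalized alpha-beta (GAB) divergence applies one function $\psi$ to three integrals of powers of two densities. Roy, Basu, Ghosh and Basu showed that, for continuously differentiable $\psi$ and $\alpha+\beta\notin\{0,1\}$, the result is a divergence exactly when $\psi(e^x)$ is strictly increasing and convex. We show that the GAB form, which is a hypothesis of their theorem, can be made part of its conclusion. We characterize the divergences $A(p)+B(q)-\varphi(\int u(p)v(q))$ on sub-probability densities. Here $A$, $B$ and $\varphi$ are arbitrary, and $u,v$ are positive continuous functions subject to a range condition, which for powers reads $\alpha+\beta\neq1$. Either $\varphi$ is affine, giving a $(\rho,\tau)$-divergence, or $v$ is a multiple of a power of $u$ and $\pm\varphi(e^x)$ is strictly increasing and convex. On probability densities there are further solutions: a nonaffine $\varphi$ is available exactly when $u,v$ are strictly monotone and satisfy an equation $\beta v\dd u-\alpha u\dd v=\gamma\dd t$. The case $\gamma\neq0$ yields a H\"older inequality for functions other than powers, and new divergences, for some of which the exact curvature condition is concavity.
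\end{abstract}

\section{Introduction}\label{sec:intro}

Many procedures in robust statistics and information theory minimize a divergence between two densities. In most of the divergences used for this purpose, the densities meet in a single integral of a product. Examples are the density power divergence \citep{basu1998}, its logarithmic and power transforms \citep{jones2001}, the alpha-beta divergence \citep{cichocki2011} and the bridge divergence \citep{kuchibhotla2019}. The transformation applied to this integral matters statistically, since it governs the balance between efficiency and breakdown \citep{roy2026}.

\citet{ray2023} found all transformations of the density power divergence that are again divergences, with no regularity assumption; \citet{kobayashi2025} extended this to nonnegative functions. \citet{roy2025} treated the much larger family of generalized alpha-beta (GAB) divergences. Their main result, Theorem 4.2, says that for $\alpha+\beta\notin\{0,1\}$ a $C^1$ function $\psi$ generates a divergence if and only if $\psi(e^x)$ is strictly increasing and convex. They remark, without proof, that smoothness can be dispensed with.

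All these results fix the shape of the divergence in advance. The integrands are powers, the same function is applied to three integrals, and the three coefficients are prescribed. They therefore leave open whether the GAB family is the limit of this construction or only one instance of it.

We settle this question by keeping only the assumption that the densities interact through a term $\varphi(\int u(p)v(q))$. After the definitions in Sections~\ref{sec:prelim} and~\ref{sec:class}, Theorems~\ref{thm:main} and~\ref{thm:unique} show that, on sub-probability densities, a nonaffine $\varphi$ forces the power structure, the convexity condition and the remaining terms of the divergence. The theorem of \citet{roy2025} follows in a stronger form (Corollary~\ref{cor:gab} and Proposition~\ref{prop:edge}). Theorem~\ref{thm:prob} finds all pairs $(u,v)$ that admit a nonaffine $\varphi$ when only probability densities are compared. This class is larger, and Section~\ref{sec:new} constructs divergences from it. Proofs are collected in the Appendix.

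\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

An \emph{alphabet} is a space with a nonzero $\sigma$-finite measure $\mu$. A \emph{finite alphabet} has finitely many letters, each with a positive weight; functions on it may be viewed as step functions on a bounded interval. Integrals over an alphabet are taken with respect to $\mu$, and $\int p$ is the \emph{mass} of $p$. Densities are strictly positive, so that negative powers are defined, and are identified when equal almost everywhere. We write $\lb=1-\lambda$ and $\Psi(x)=\psi(e^x)$.

Throughout, $u,v:(0,\infty)\to(0,\infty)$ are continuous, and
\[
k=uv,\qquad \ip{p,q}=\int u(p)v(q),\qquad N(p)=\ip{p,p}=\int k(p).
\]
The sets of probability and sub-probability densities with $N(p)<\infty$ are $\Mp$ and $\Ms$. A pair $(p,q)$ is \emph{admissible} if $N(p)$, $N(q)$, $\ip{p,q}$ and $\ip{q,p}$ are finite. When $u$ and $v$ are strictly monotone, we set $\eps=1$ if they have the same direction and $\eps=-1$ otherwise. Finally,
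\[
I=\text{the interior of the interval }\{k(t)/t:t>0\}.
\]
For $u(t)=t^\alpha$ and $v(t)=t^\beta$, we have $I=(0,\infty)$ if $\alpha+\beta\ne1$, and $I$ is empty otherwise.

\subsection{Existing divergence measures}

For $\alpha\beta(\alpha+\beta)\neq0$, the GAB divergence is
\begin{equation}\label{eq:gab}
\dGAB^{(\alpha,\beta),\psi}(p,q)=\frac{\psi(\int p^{\alpha+\beta})}{\beta(\alpha+\beta)}+\frac{\psi(\int q^{\alpha+\beta})}{\alpha(\alpha+\beta)}-\frac{\psi(\int p^\alpha q^\beta)}{\alpha\beta}.
\end{equation}
Its limit as $\beta\to0$ is
\begin{equation}\label{eq:gab0}
\dGAB^{(\alpha,0),\psi}(p,q)=\frac1{\alpha^2}\Big[\psi'\Big(\int p^\alpha\Big)\int p^\alpha\ln\frac{p^\alpha}{q^\alpha}-\psi\Big(\int p^\alpha\Big)+\psi\Big(\int q^\alpha\Big)\Big],
\end{equation}
and the case $\alpha=0$ is obtained by exchanging the arguments.

A second family uses general integrands but no outer transformation. For strictly monotone $u,v$, define the Stieltjes integrals
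\[
U(t)=k(1)+\int_1^t v\dd u,\qquad V(t)=\int_1^t u\dd v,
\]
so that $U+V=k$. The $(\rho,\tau)$-divergence of \citet{zhang2004}, see also \citet{naudts2018}, is the integrated gap in Young's inequality,
\begin{equation}\label{eq:young}
d_{u,v}(p,q)=\eps\int\big[U(p)+V(q)-u(p)v(q)\big].
\end{equation}

\section{Divergences with a transformed product term}\label{sec:class}

\subsection{Definition of the class}

Let $\varphi:(0,\infty)\to\R$ be any function. On a given alphabet, consider
\begin{equation}\label{eq:D}
D(p,q)=A(p)+B(q)-\varphi\big(\ip{p,q}\big)
\end{equation}
for admissible pairs, where $A$ and $B$ are real-valued functionals on $\Mp$ or on $\Ms$.

\begin{definition}
We call $D$ a \emph{divergence on $\Mp$} if $D(p,p)=0$ on $\Mp$ and $D(p,q)>0$ for all admissible $p\neq q$ in $\Mp$. It is a \emph{divergence on $\Ms$} if, in addition, $D(p,p)=0$ and $D(p,q)\ge0$ for all admissible pairs in $\Ms$. The function $\varphi$ is \emph{valid} on $\Mp$ (on $\Ms$) if on every alphabet some $A$ and $B$ make \eqref{eq:D} a divergence on $\Mp$ (on $\Ms$).
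\end{definition}

Strict positivity is required only of probability densities because \eqref{eq:gab} vanishes on proportional pairs when $\psi=\ln$. We do not assume that $\varphi$ is measurable. The functionals $A$ and $B$ need not be built from integrals, and may change with the alphabet. Every necessary condition below is derived from finite alphabets alone.

\subsection{Connection to other characterizations}

\citet{kanamori2014} derive power integrands for a class of smooth composite scores from affine invariance, and \citet{jana2019} characterize the non-kernel divergences that consist of a single integral. We assume neither invariance nor linearity in one density. Converses of H\"older's inequality, such as that of \citet{matkowski1994}, also single out powers, but they prescribe the form of the terms that involve one function only.

We eliminate $A$ and $B$ by summing $D$ around cycles, which is the idea of cyclical monotonicity \citep{rockafellar1966,rochet1987}. An extra letter shared by all densities in a cycle then translates the argument of $\varphi$, and this allows us to smooth $\varphi$.

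\section{Theoretical analysis}\label{sec:theory}

\subsection{Characterization on sub-probability densities}

Our main result says that general integrands and a nonaffine transformation can be combined in only one way.

\begin{theorem}\label{thm:main}
Assume $I=(0,\infty)$. A function $\varphi$ is valid on $\Ms$ if and only if $u$ and $v$ are strictly monotone and $\psi=\eps\varphi$ satisfies one of the following.
\begin{enumerate}[(i)]
\item $\psi$ is affine with positive slope.
\item $v=cu^\kappa$ for some $c>0$ and $\kappa\neq0$, and $\Psi$ is strictly increasing and convex.
\end{enumerate}
If $u$ and $v$ are both increasing, both decreasing, or both power functions, then the same conditions characterize validity on $\Mp$.
\end{theorem}

The product term also determines the rest of the divergence. The relevant expression is
\begin{equation}\label{eq:D0}
D_0(p,q)=\eps\big[\lambda\psi(N(p))+\lb\psi(N(q))-\psi(\ip{p,q})\big].
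\end{equation}
When $N$ takes the same value $N_0$ at all densities under consideration, it is replaced by
\begin{equation}\label{eq:D0edge}
D_0(p,q)=\eps\Big[\psi(N_0)+\psi'_+(N_0)\int\big(V(q)-V(p)\big)-\psi(\ip{p,q})\Big],
\end{equation}
where $\psi'_+$ is the right derivative.

\begin{theorem}\label{thm:unique}
Let $u,v,\varphi$ satisfy the conditions of Theorem~\ref{thm:main}, and let \eqref{eq:D} be a divergence on $\Mp$ or on $\Ms$ over some alphabet.
\begin{enumerate}[(a)]
\item In case (i), $D=\psi'\,d_{u,v}$.
\item In case (ii) with $\kappa\neq-1$, $D$ equals \eqref{eq:D0} with $\lambda=1/(1+\kappa)$. Equivalently,
\[
D(p,q)=|\lambda\lb|\;\dGAB^{(\lambda,\lb),\psi}\big(k(p),k(q)\big).
\]
\item In case (ii) with $\kappa=-1$, $D$ equals \eqref{eq:D0edge}, provided that $\psi$ is differentiable at $N_0$.
\end{enumerate}
\end{theorem}

In (b), then, $D$ is a GAB divergence after a monotone change of scale for the values of the densities. For $N_0=1$, (c) corresponds in the same way to the GAB divergence with $\alpha+\beta=0$. Global convexity is needed in our version of that case because $N_0$ takes every positive value as the alphabet varies.

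\begin{corollary}\label{cor:gab}
Let $\alpha\beta\neq0$ and $\alpha+\beta\notin\{0,1\}$, and let $\psi:(0,\infty)\to\R$ be arbitrary. Every alphabet carries a divergence on $\Mp$ of the form
\[
A(p)+B(q)-\frac1{\alpha\beta}\psi\Big(\int p^\alpha q^\beta\Big)
\]
if and only if $\Psi$ is strictly increasing and convex. In that case every such divergence equals \eqref{eq:gab}, and \eqref{eq:gab} is nonnegative on $\Ms$.
\end{corollary}

The limiting form \eqref{eq:gab0} is not of type \eqref{eq:D}, but it has a parallel characterization.

\begin{proposition}\label{prop:edge}
Let $\alpha\notin\{0,1\}$ and let $\omega:(0,\infty)\to\R$ be arbitrary. Every alphabet carries a divergence of the form
\[
A(p)+B(q)+\omega\Big(\int p^\alpha\Big)\int p^\alpha\ln\frac{p^\alpha}{q^\alpha}
\]
between probability densities (with $\int p^\alpha$, $\int q^\alpha$ and the last integral finite) if and only if $x\omega(x)$ is positive and nondecreasing.
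\end{proposition}

For $\omega=\psi'/\alpha^2$ this condition says that $\Psi$ is strictly increasing and convex, and the divergence constructed in the proof is \eqref{eq:gab0}. Corollary~\ref{cor:gab} and Proposition~\ref{prop:edge} therefore contain the criterion of \citet[Theorem 4.2]{roy2025} over its whole parameter range.

\subsection{Characterization on probability densities}

The relation $v=cu^{\beta/\alpha}$ can be written as $\beta v\dd u=\alpha u\dd v$. When all masses are equal, one more term is permitted:
\begin{equation}\label{eq:balance}
\beta\,v\dd u-\alpha\,u\dd v=\gamma\dd t,\qquad(\alpha,\beta)\neq(0,0).
\end{equation}
This means that $\beta U(t)-\alpha V(t)-\gamma t$ is constant.

\begin{theorem}\label{thm:prob}
Assume $I\neq\emptyset$. The following are equivalent.
\begin{enumerate}[(a)]
\item Some $\varphi$ that is not affine on $I$ is valid on $\Mp$.
\item One of $\ln$ and $-\ln$ is valid on $\Mp$.
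\item $u$ and $v$ are strictly monotone and satisfy \eqref{eq:balance} for some real $\alpha,\beta,\gamma$.
\end{enumerate}
Under (c), $\varphi=\eps\psi$ is valid on $\Mp$ whenever $\psi$ is strictly increasing and one of the following holds.
\begin{enumerate}[1.]
\item $\eps\alpha\beta>0$ and $\Psi$ is convex.
\item $\alpha\beta=0$.
\item $\eps\alpha\beta<0$ and $\psi$ is concave.
\end{enumerate}
For each of the three signs of $\eps\alpha\beta$, there is a pair $(u,v)$ for which the stated conditions on $\psi$ are also necessary.
\end{theorem}

The first case rests on the following inequality, which is H\"older's inequality, or its reverse, when $\gamma=0$.

\begin{proposition}\label{prop:holder}
Let $u,v$ be strictly monotone, with $\lb v\dd u-\lambda u\dd v=\gamma\dd t$ and $\eps\lambda\lb>0$. For every admissible pair in $\Mp$,
\begin{equation}\label{eq:holder}
\eps\int u(p)v(q)\;\le\;\eps\Big(\int u(p)v(p)\Big)^{\lambda}\Big(\int u(q)v(q)\Big)^{1-\lambda},
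\end{equation}
with equality only if $p=q$. If $\gamma=0$, then \eqref{eq:holder} also holds on $\Ms$.
\end{proposition}

The choice $u(t)=t$ is of particular statistical interest, since $\ip{p,q}$ can then be estimated by a sample mean, without density estimation. Here nothing beyond the GAB family appears, so the power integrand assumed by \citet{ray2023} is forced.

\begin{corollary}\label{cor:nonkernel}
Let $u(t)=t$ and $I\ne\emptyset$, and let $\varphi$ be valid on $\Mp$ and not affine on $I$. Then $v(t)=c_1t^\beta+c_2$ with $c_1>0$, $c_2\ge0$ and $\beta\neq0$. If $\beta\neq-1$, every divergence \eqref{eq:D} on $\Mp$ is the GAB divergence with parameters $(1,\beta)$ and generating function $x\mapsto\beta\varphi(c_1x+c_2)$.
\end{corollary}

\subsection{Construction of new divergences}\label{sec:new}

If $\alpha+\beta\neq0$, we may rescale \eqref{eq:balance} so that $(\alpha,\beta)=(\lambda,\lb)$. Dividing by $k$ and integrating gives its general solution,
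\begin{equation}\label{eq:solution}
u=c\,k^\lambda e^{\gamma T},\qquad v=c^{-1}k^{\lb}e^{-\gamma T},\qquad T(t)=\int_1^t\frac{\dd r}{k(r)},
\end{equation}
where $k$ is any positive continuous function that makes $u$ and $v$ strictly monotone.

For a convenient subfamily, take $\lambda\in(0,1)$ and a positive, increasing, strictly concave $C^1$ function $f$. The functions $u=f\cdot(f')^{-\lambda}$ and $v=(f')^{\lambda-1}$ are strictly increasing and satisfy $\lb v\dd u-\lambda u\dd v=\lb\dd t$. With $f(t)=1-e^{-t}$, Lemma~\ref{lem:suff} below shows that
\[
\lambda\psi\Big(\int(e^p-1)\Big)+\lb\psi\Big(\int(e^q-1)\Big)-\psi\Big(\int(1-e^{-p})\,e^{\lambda p+\lb q}\Big)
\]
is a divergence between probability densities whenever $\Psi$ is strictly increasing and convex. In this example $v$ is not a multiple of a power of $u$.

For an example of the third kind, take
\begin{equation}\label{eq:sine}
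k(t)=2+\sin t,\qquad u=(ke^{T})^{1/2},\qquad v=(ke^{-T})^{1/2},
\end{equation}
with $T$ as in \eqref{eq:solution}. Then $I=(0,\infty)$ and $\eps=-1$. We show in the Appendix that $-\psi$ is valid on $\Mp$ exactly when $\psi$ is strictly increasing and \emph{concave}. On $\Ms$, Theorem~\ref{thm:main} allows only affine $\psi$. Hence the last sentence of that theorem does not extend to all pairs $(u,v)$.

\section{Conclusion}

Among divergences with a transformed product term, and under the range condition of Theorem~\ref{thm:main}, the GAB construction is essentially the only one that supports a nonaffine transformation on sub-probability densities. On probability densities it is the case $\gamma=0$ of equation \eqref{eq:balance}.

One question remains for $\gamma\neq0$. The conditions on $\psi$ in Theorem~\ref{thm:prob} cannot be weakened for any of the three types as a whole, but a particular pair may admit more. For instance, $\ln(x-1)$ on $(1,\infty)$ is valid on $\Mp$ for $u=t$ and $v=1+t$, by Corollary~\ref{cor:gab}. We have not determined the exact class for every such pair.

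\appendix
\section{Technical Results and Proofs}

\subsection{Two preliminary lemmas}

\begin{lemma}\label{lem:segment}
Let $u,v$ be strictly monotone and let $(p,q)$ be an admissible pair of positive functions.
\begin{enumerate}[(a)]
\item We have $0\le d_{u,v}(p,q)\le\int|u(p)-u(q)|\,|v(p)-v(q)|$, and $d_{u,v}(p,q)>0$ if $p\neq q$. The function $V(q)-V(p)$ is integrable, and
\begin{equation}\label{eq:identity}
\ip{p,q}=N(p)+\int\big(V(q)-V(p)\big)-\eps\,d_{u,v}(p,q).
\end{equation}
\item Put $p_\tau=(1-\tau)p+\tau q$. Then $\ip{p_\tau,p_{\tau'}}$ is finite and continuous on $[0,1]^2$. Over partitions $(\tau_i)$ of $[0,1]$, with $p_i=p_{\tau_i}$, the sums $\sum_i|N(p_{i+1})-N(p_i)|$ and $\sum_i|\ip{p_i,p_{i+1}}-N(p_i)|$ are bounded, and $\sum_i d_{u,v}(p_i,p_{i+1})\to0$ as the mesh tends to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $H=(u(p)+u(q))(v(p)+v(q))$ is integrable, and $|V(q)-V(p)|\le H$. Part (a) follows from $U+V=k$ and
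\[
U(a)+V(b)-u(a)v(b)=\int_b^a\big(v(t)-v(b)\big)\dd u(t).
\]
At each point of the alphabet, $u(p_\tau)$ and $v(p_\tau)$ are continuous and monotone in $\tau$. Hence $u(p_\tau)v(p_{\tau'})\le H$, which gives continuity, and both sums in (b) are at most $2\int H$. Finally, $\sum_i|u(p_{i+1})-u(p_i)|\,|v(p_{i+1})-v(p_i)|$ is bounded by $|v(p)-v(q)|\max_i|u(p_{i+1})-u(p_i)|$. This is at most $H$ and tends to zero pointwise, so (a) and dominated convergence apply.
\end{proof}

The integral in \eqref{eq:identity} can be written as $M(q)-M(p)$ for a real-valued functional $M$. On a finite alphabet take $M(p)=\int V(p)$. In general, call $p$ and $q$ equivalent if $V(p)-V(q)$ is integrable, and take $M(p)=\int(V(p)-V(p^0))$, where $p^0$ is a fixed representative of the class of $p$.

Fix an even smooth probability density $\eta$ supported in $[-1,1]$. For $f$ monotone on an open interval, define the smooth function $f_\delta(x)=\int f(x-\delta r)\eta(r)\dd r$ at those $x$ for which $[x-\delta,x+\delta]$ lies in the interval.

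\begin{lemma}\label{lem:smooth}
If every $f_\delta$ is convex (affine), then $f$ is convex (affine).
\end{lemma}

\begin{proof}
As $\delta\to0$, $f_\delta(x)\to\frac12(f(x-)+f(x+))$. This limit is convex (affine), hence continuous. So $f$ has no jumps and equals the limit.
\end{proof}

\subsection{Necessary conditions}

In this subsection $I\neq\emptyset$ and $\varphi$ is valid on $\Mp$.

\begin{lemma}\label{lem:cycle}
Let $p_1,\dots,p_n$ be positive functions of common mass $m$ on a finite alphabet, and put $p_{n+1}=p_1$. If $0<w<1/m$ and $x/(1-wm)\in I$, then
\begin{equation}\label{eq:cycle}
\sum_{i=1}^n\Big[\varphi\big(x+wN(p_i)\big)-\varphi\big(x+w\ip{p_i,p_{i+1}}\big)\Big]\ge0,
\end{equation}
strictly unless all $p_i$ coincide. If $\varphi$ is valid on $\Ms$, then \eqref{eq:cycle} holds whenever the masses are at most $m$.
\end{lemma}

\begin{proof}
Multiply all weights by $w$. Choose $t$ with $k(t)/t=x/(1-wm)$, and add a letter of weight $(1-wm)/t$ at which every $p_i$ equals $t$. The resulting functions $\tilde p_i$ are probability densities (sub-probability densities in the second case), and $\ip{\tilde p_i,\tilde p_j}=x+w\ip{p_i,p_j}$. Since $D(p,p)=0$ gives $A(p)+B(p)=\varphi(N(p))$, the sum in \eqref{eq:cycle} is $\sum_iD(\tilde p_i,\tilde p_{i+1})$.
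\end{proof}

\begin{lemma}\label{lem:monotone}
The functions $u,v$ are strictly monotone, and $\eps\varphi$ is strictly increasing on $I$.
\end{lemma}

\begin{proof}
For $a\neq b$, take $p_1=(a,b)$ and $p_2=(b,a)$ on two letters of weight one. Then $N(p_1)=N(p_2)$, and both cross integrals equal $N(p_1)-\Delta$, where $\Delta=(u(a)-u(b))(v(a)-v(b))$. Let $J\subset I$ be a compact interval. There is $w_0>0$ such that Lemma~\ref{lem:cycle} applies with $x=y-wN(p_1)$ for all $y\in J$ and $0<w\le w_0$. It gives
\[
\varphi(y)>\varphi(y-w\Delta).
\]
In particular $\Delta\neq0$. So $u$ and $v$ are injective and, being continuous, strictly monotone. The sign of $\Delta$ is $\eps$, and the display shows that $\eps\varphi$ is strictly increasing on $J$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:rigid}
If $\varphi$ is not affine on $I$, then \eqref{eq:balance} holds for some $\alpha,\beta,\gamma$. If moreover $\varphi$ is valid on $\Ms$, it holds with $\gamma=0$.
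\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:monotone} and~\ref{lem:smooth}, there are $\delta$ and $x$ such that $[x-\delta,x+\delta]\subset I$ and $F=\varphi_\delta$ has $F''(x)\neq0$.

\emph{Step 1: closed paths.} Let $\Gamma$ be a closed polygonal path of positive functions on a finite alphabet. Assume that the mass is constant along $\Gamma$; if $\varphi$ is valid on $\Ms$, omit this assumption. The path is compact. So for all sufficiently small $w$, inequality \eqref{eq:cycle} holds for every cycle of points of $\Gamma$ and every base point in $[x-\delta,x+\delta]$, with all arguments of $\varphi$ in a compact subset of $I$. Averaging over the base point gives
\begin{equation}\label{eq:smoothcycle}
\sum_i\Big[F\big(x+wN(p_i)\big)-F\big(x+w\ip{p_i,p_{i+1}}\big)\Big]\ge0 .
\end{equation}
Fix $w$, and let the $p_i$ form a partition of $\Gamma$ containing its vertices. By \eqref{eq:identity} and the mean value theorem, the $i$-th term equals
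\[
-wF'(\xi_i)\big[M(p_{i+1})-M(p_i)-\eps\,d_{u,v}(p_i,p_{i+1})\big],
\]
where $\xi_i-x-wN(p_i)\to0$ uniformly as the mesh tends to zero. Along $\Gamma$, the functional $M$ is continuous and of bounded variation, because $V$ is continuous and monotone. Lemma~\ref{lem:segment}(b) therefore gives $\oint_\Gamma F'(x+wN)\dd M\le0$. Reversing $\Gamma$ shows that this integral is zero. Since $\oint_\Gamma\dd M=0$, we obtain
\[
\oint_\Gamma\frac{F'(x+wN)-F'(x)}{w}\dd M=0 .
\]
Letting $w\to0$ and dividing by $F''(x)$ yields $\oint_\Gamma N\dd M=0$.

\emph{Step 2: rectangles.} Take positive functions $p,q$ of equal mass on one finite alphabet, and $p',q'$ of equal mass on another. On the disjoint union, let $\Gamma$ be the path
\[
(p,p')\to(q,p')\to(q,q')\to(p,q')\to(p,p').
\]
Write $N=N_1+N_2$ and $M=M_1+M_2$ according to the two parts. Each part traverses a segment and returns along it, so $\oint N_1\dd M_1=\oint N_2\dd M_2=0$. The two mixed terms give
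\[
\big(N(q)-N(p)\big)\big(M(q')-M(p')\big)-\big(N(q')-N(p')\big)\big(M(q)-M(p)\big)=0 .
\]
Thus all the vectors $(N(q)-N(p),\,M(q)-M(p))$, over all finite alphabets and all pairs of equal mass, lie on one line through the origin. Recall that $N(p)=\int(U+V)(p)$ and $M(p)=\int V(p)$. Hence there is $(\alpha,\beta)\neq(0,0)$ such that $G=\beta U-\alpha V$ satisfies $\int G(p)=\int G(q)$ for all such pairs.

Take two letters with weights $\theta$ and $1-\theta$, let $p=(a,b)$, and let $q$ be the constant $\theta a+(1-\theta)b$. We get $G(\theta a+(1-\theta)b)=\theta G(a)+(1-\theta)G(b)$, so $G$ is affine. If $\varphi$ is valid on $\Ms$, the masses need not be equal, and a one-letter alphabet shows that $G$ is constant.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:holder}}

Let $\eps_u,\eps_v\in\{\pm1\}$ be the directions of $u$ and $v$. The substitution $(u,v,\lambda,\gamma,p,q)\mapsto(v,u,\lb,-\gamma,q,p)$ preserves the hypotheses and the conclusion, and replaces $\lambda\gamma\eps_v$ by $-\lb\gamma\eps_u$. The product of these two numbers is $-\gamma^2\eps\lambda\lb\le0$. We may therefore assume $\lambda\gamma\eps_v\ge0$.

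Put $g=v^{1/\lb}$ and $f=k/g=uv^{-\lambda/\lb}$. The chain rule for continuous functions of bounded variation gives
\[
\dd f=\frac{\lb v\dd u-\lambda u\dd v}{\lb g}=\frac{\gamma}{\lb g}\dd t .
\]
So $f$ is $C^1$, and $\lambda f'=(\lambda\gamma/\lb)v^{-1/\lb}$ is nonincreasing, strictly so if $\gamma\neq0$. The tangent inequality for the concave function $\lambda f$ at $b$, multiplied by $g(b)$, reads
\begin{equation}\label{eq:tangent}
\lambda\big[f(a)g(b)-k(b)-(\gamma/\lb)(a-b)\big]\le0 .
\end{equation}
(This step is familiar from deformed exponential families; see \citealp{amari2012}.) We also have the identity
\begin{equation}\label{eq:factor}
u(a)v(b)=k(a)^\lambda\big(f(a)g(b)\big)^{\lb}.
\end{equation}

Let $S=\int f(p)g(q)$. If $\lambda>0$, then $S<\infty$ by \eqref{eq:tangent}. If $\lambda<0$, then \eqref{eq:factor} expresses $f(p)g(q)$ as a weighted geometric mean of $u(p)v(q)$ and $k(p)$, so again $S<\infty$. Since $\gamma\int(p-q)=0$, integrating \eqref{eq:tangent} gives $\lambda(S-N(q))\le0$. Now apply H\"older's inequality to \eqref{eq:factor} if $\lambda\in(0,1)$, and its reverse otherwise. This gives the first inequality in
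\[
\eps\ip{p,q}\le\eps N(p)^\lambda S^{\lb}\le\eps N(p)^\lambda N(q)^{\lb}.
\]
The second holds because $\eps\lb$ has the sign of $\lambda$.

Let $p\neq q$ be probability densities. If $\gamma\neq0$, the second inequality is strict. If $\gamma=0$, then $f$ is constant, $k$ is strictly monotone, and equality in the first inequality makes $k(q)/k(p)$ constant. Then $p\le q$ or $p\ge q$ almost everywhere, which is impossible for distinct densities of equal mass. \qed

\subsection{Sufficient conditions}

\begin{lemma}\label{lem:suff}
Let $u,v$ be strictly monotone and satisfy \eqref{eq:balance}. Let $\psi$ be strictly increasing, and assume one of conditions 1--3 of Theorem~\ref{thm:prob}. Define $D_0$ by \eqref{eq:D0} with $\lambda=\alpha/(\alpha+\beta)$ if $\alpha+\beta\neq0$, and by \eqref{eq:D0edge} otherwise. Then $D_0$ is a divergence on $\Mp$ of the form \eqref{eq:D}, with $\varphi=\eps\psi$. If $\gamma=0$, it is a divergence on $\Ms$.
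\end{lemma}

\begin{proof}
Let $(p,q)$ be an admissible pair in $\Mp$, or in $\Ms$ if $\gamma=0$. In both cases $\gamma\int(p-q)=0$. It is clear that $D_0(p,p)=0$.

\textbf{Case 1: $\alpha+\beta\neq0$.} Rescale so that $(\alpha,\beta)=(\lambda,\lb)$. Then $V(t)-\lb k(t)+\gamma t$ is constant, and \eqref{eq:identity} becomes
\begin{equation}\label{eq:mean}
\ip{p,q}=m-\eps\,d_{u,v}(p,q),\qquad m=\lambda N(p)+\lb N(q).
\end{equation}
We use Jensen's inequality in the form $\lambda\lb\,[\lambda f(x)+\lb f(y)-f(\lambda x+\lb y)]\ge0$, which holds for convex $f$ and every real $\lambda$ when the three points lie in the domain.

If $\eps\lambda\lb>0$, put $x=\ln N(p)$ and $y=\ln N(q)$. Following the sufficiency arguments of \citet{ray2023} and \citet{roy2025}, with Proposition~\ref{prop:holder} in place of H\"older's inequality, we get
\[
D_0(p,q)\ge\eps\big[\lambda\Psi(x)+\lb\Psi(y)-\Psi(\lambda x+\lb y)\big]\ge0 .
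\]
If $\eps\lambda\lb\le0$, then $m>0$: either $\lambda\in[0,1]$, or $\eps=1$ and $m\ge\ip{p,q}$. By \eqref{eq:mean},
\[
D_0(p,q)\ge\eps\big[\lambda\psi(N(p))+\lb\psi(N(q))-\psi(m)\big].
\]
The right side vanishes if $\lambda\lb=0$, and is nonnegative by concavity otherwise. In both displays the first inequality is strict for distinct probability densities.

\textbf{Case 2: $\alpha+\beta=0$.} Now $k$ is affine with slope $\gamma/\beta$, and it is nondecreasing because it is positive. Hence $N$ is a constant $N_0$ on the densities considered. With $z=M(q)-M(p)$, we see that \eqref{eq:D0edge} has the form \eqref{eq:D}. Each of conditions 1 and 3, with strict monotonicity, gives $\psi_+'(N_0)>0$.

If $\eps=1$, then $\psi$ is concave. Its tangent inequality at $N_0$ and \eqref{eq:identity} give $D_0(p,q)\ge\psi'_+(N_0)\,d_{u,v}(p,q)$.

If $\eps=-1$, then $\Psi$ is convex. Since $z$ also equals $\int(U(p)-U(q))$, exchanging $(u,p)$ with $(v,q)$ lets us assume that $v$ is decreasing. Then
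\[
V(b)-V(a)=\int_a^bk\dd\ln v\le k(a)\ln\frac{v(b)}{v(a)}\qquad\text{for all }a,b>0 .
\]
Together with Jensen's inequality for the probability density $k(p)/N_0$, this gives
\[
N_0\ln\frac{\ip{p,q}}{N_0}\ge\int k(p)\ln\frac{v(q)}{v(p)}\ge z .
\]
The first inequality is strict unless $v(q)/v(p)$ is constant, which for probability densities forces $p=q$. Finally, convexity of $\Psi$ gives $\psi(\ip{p,q})\ge\psi(N_0)+\psi'_+(N_0)N_0\ln(\ip{p,q}/N_0)$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Sufficiency.} In case (i), $\psi'\,d_{u,v}$ is a divergence of the form \eqref{eq:D}, by Lemma~\ref{lem:segment}(a). In case (ii), \eqref{eq:balance} holds with $(\alpha,\beta,\gamma)=(1,\kappa,0)$, and $\eps\kappa>0$. So Lemma~\ref{lem:suff} applies.

\textbf{Necessity on $\Ms$.} By Lemma~\ref{lem:monotone}, $u,v$ are strictly monotone and $\psi$ is strictly increasing. If $\psi$ is affine, (i) holds. Otherwise Lemma~\ref{lem:rigid} gives $\beta v\dd u=\alpha u\dd v$, where $\alpha\beta\neq0$ because neither $u$ nor $v$ is constant. Dividing by $uv$ and integrating gives $v=cu^\kappa$ with $\kappa=\beta/\alpha$.

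To prove convexity, fix $Z\in\R$ and choose $a$ with $k(a)/a>2e^Z$. For all small $h>0$ there is $b<2a$ with $u(b)=e^hu(a)$. For $z<Z$, take one letter of weight $w=e^z/k(a)$, and let $p=a$ and $q=b$. Both masses are less than one. The inequality $D(p,q)+D(q,p)\ge0$ reads
\begin{equation}\label{eq:four}
\eps\big[\Psi(z)+\Psi(z+h+\kappa h)-\Psi(z+h)-\Psi(z+\kappa h)\big]\ge0 .
\end{equation}
Averaging in $z$ gives the same inequality for $\Psi_\delta$ when $z<Z-\delta$. Dividing by $h^2$ and letting $h\to0$ gives $\eps\kappa\Psi_\delta''(z)\ge0$. Since $\eps\kappa>0$ and $Z$ is arbitrary, $\Psi$ is convex by Lemma~\ref{lem:smooth}.

\textbf{Necessity on $\Mp$.} Assume the additional hypothesis of the theorem. Lemma~\ref{lem:monotone} applies as before, and we may assume that $\psi$ is not affine. For power functions, the relation $v=cu^\kappa$ is automatic. If $u$ and $v$ have the same direction, so do $U$, $V$ and $k$, and Lemma~\ref{lem:rigid} gives
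\[
|\gamma|\,|t-t'|\le(|\alpha|+|\beta|)\,|k(t)-k(t')|\qquad\text{for all }t,t'>0.
\]
Suppose $\gamma\neq0$. A decreasing $k$ would then become negative, and an increasing $k$ would have $\inf_t k(t)/t>0$, contrary to $I=(0,\infty)$. So $\gamma=0$, and again $v=cu^\kappa$.

Now complete the pair $p=a$, $q=b$ to probability densities. Add a letter of weight $w'$ carrying the values $m_1/w'$ and $m_2/w'$, where $m_1=1-wa$ and $m_2=1-wb$. It contributes $w'u(m_i/w')v(m_j/w')$ to the four integrals, and $w'$ can be chosen to make all four contributions arbitrarily small. For powers, they are fixed multiples of one nonzero power of $w'$. If $u,v$ both increase, they are at most $k(t)/t$ with $t=\max(m_1,m_2)/w'$; if both decrease, the same bound holds with $t=\min(m_1,m_2)/w'$.

Hence \eqref{eq:four} holds whenever the monotone function $\Psi$ is continuous at the four points involved. For each $h$ this excludes only countably many $z$, which does not affect the averaging. \qed

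\subsection{Proofs of Theorem~\ref{thm:unique} and Corollary~\ref{cor:gab}}

Let $D_0$ denote the expression claimed in the theorem. Both $D$ and $D_0$ have the form \eqref{eq:D} with the same $\varphi$, and both vanish on the diagonal. So $D(p,q)-D_0(p,q)=R(p)-R(q)$ for some functional $R$. Since $D\ge0$, every partition of the segment joining an admissible pair gives
\[
R(q)-R(p)\le\sum_iD_0(p_i,p_{i+1}).
\]
We show that the sum tends to zero with the mesh. Exchanging $p$ and $q$ then gives $R(p)=R(q)$, as required. Put $d_i=d_{u,v}(p_i,p_{i+1})$. Lemma~\ref{lem:segment}(b) gives $\sum_id_i\to0$, which settles (a).

For (c), identity \eqref{eq:identity} gives $D_0(p_i,p_{i+1})=\psi'(N_0)d_i+o(|\ip{p_i,p_{i+1}}-N_0|)$ uniformly in $i$. Lemma~\ref{lem:segment}(b) again applies.

For (b), put $x(\tau)=N(p_\tau)$, $x_i=x(\tau_i)$ and $m_i=\lambda x_i+\lb x_{i+1}$. For fine partitions, all arguments of $\psi$ below lie in a fixed compact subinterval of $(0,\infty)$. Since $\Psi$ is convex, $\psi$ is Lipschitz there with some constant $L$, and $\psi'_+$ is continuous outside a countable set $E$. By \eqref{eq:mean},
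\[
D_0(p_i,p_{i+1})\le Ld_i+\big|\lambda\psi(x_i)+\lb\psi(x_{i+1})-\psi(m_i)\big| .
\]
The last term is $|\lambda\lb|\,|x_{i+1}-x_i|$ times the absolute difference of two averages of $\psi'_+$, one between $m_i$ and $x_i$ and one between $m_i$ and $x_{i+1}$. Let $O_\delta(y)$ be the oscillation of $\psi'_+$ on $(y-\delta,y+\delta)$, and let $\nu$ be the variation measure of $x$. For each small $\delta>0$,
\[
\limsup\sum_iD_0(p_i,p_{i+1})\le|\lambda\lb|\int_0^1O_\delta(x(\tau))\dd\nu(\tau).
\]
For a continuous function of bounded variation, Banach's indicatrix formula states that $\nu(W)=\int\#\{\tau\in W:x(\tau)=y\}\dd y$ for Borel sets $W$. Thus $\nu(x^{-1}(E))=0$, and the right side tends to zero with $\delta$ by dominated convergence. The second expression in (b) follows from $u(a)v(b)=k(a)^\lambda k(b)^{\lb}$ and $\eps\lambda\lb>0$.

For Corollary~\ref{cor:gab}, apply Theorems~\ref{thm:main} and~\ref{thm:unique}(b) with $u=t^\alpha$, $v=t^\beta$ and $\varphi=\psi/(\alpha\beta)$. Then $\eps\varphi=\psi/|\alpha\beta|$ and $\lambda=\alpha/(\alpha+\beta)$, and the resulting divergence is \eqref{eq:gab}. \qed

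\subsection{Proof of Proposition~\ref{prop:edge}}

Put $x=\ln\int p^\alpha$, $y=\ln\int q^\alpha$ and $g(x)=e^x\omega(e^x)$. Let $K(p,q)$ be the Kullback--Leibler divergence between the probability densities $e^{-x}p^\alpha$ and $e^{-y}q^\alpha$. It is positive for distinct probability densities $p,q$. The expression in the proposition is $D(p,q)=A(p)+B(q)+g(x)(K(p,q)+x-y)$.

If $g$ is positive and nondecreasing, put $G(x)=\int_0^xg$. Then
\[
g(x)K(p,q)+\big[G(y)-G(x)-g(x)(y-x)\big]
\]
is a divergence of the required form, and both terms are nonnegative for sub-probability densities too.

Conversely, $D(p,p)=0$ gives $B=-A$. Adding $D(p,q)$ and $D(q,p)$ shows that, for $p\neq q$,
\begin{equation}\label{eq:sym}
g(x)K(p,q)+g(y)K(q,p)+\big(g(x)-g(y)\big)(x-y)>0 .
\end{equation}
On two letters of weight $w$, take $p=(1,2)/(3w)$ and $q=(2,1)/(3w)$. Then $x=y$ takes every real value as $w$ varies, so $g>0$.

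Next fix $x\neq y$. As $\alpha\notin\{0,1\}$, there are $w,a_0,b_0>0$ with $wa_0^\alpha=e^x$, $wb_0^\alpha=e^y$ and $wa_0,wb_0<1$. On two letters of weights $w$ and $w'$, the probability density $p=(a,(1-wa)/w')$ has
\[
\int p^\alpha=wa^\alpha+\delta(1-wa)^\alpha,\qquad\delta=(w')^{1-\alpha}.
\]
Let $\delta\to0$. By the intermediate value theorem we can choose $a\to a_0$ with $\int p^\alpha=e^x$ exactly. Construct $q$ in the same way, with $\int q^\alpha=e^y$. The densities $e^{-x}p^\alpha$ and $e^{-y}q^\alpha$ both give the second letter a probability of exact order $\delta$, so $K(p,q)$ and $K(q,p)$ tend to zero. Now \eqref{eq:sym} shows that $g$ is nondecreasing. \qed

\subsection{Proofs of Theorem~\ref{thm:prob} and Corollary~\ref{cor:nonkernel}}

Lemmas~\ref{lem:monotone} and~\ref{lem:rigid} show that (a) implies (c). Lemma~\ref{lem:suff} proves the sufficiency of conditions 1--3. The function $\psi=\ln$ meets the requirement on $\psi$ in each of them, so (c) implies (b). Clearly (b) implies (a). It remains to give the three examples.

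For $\eps\alpha\beta>0$, Corollary~\ref{cor:gab} supplies power functions. For $\alpha\beta=0$, take $u=e^t$ and $v=e^{-t}$. Then $v\dd u=\dd t$ and $I=(0,\infty)$, so Lemma~\ref{lem:monotone} gives necessity.

For $\eps\alpha\beta<0$, take \eqref{eq:sine}. Here
\[
(\ln u)'=\frac{\cos t+1}{2k},\qquad(\ln v)'=\frac{\cos t-1}{2k},\qquad v\dd u-u\dd v=\dd t .
\]
So $u,v$ are strictly monotone, $\eps=-1$, $\alpha=\beta=1$ and $I=(0,\infty)$. If $\varphi$ is valid on $\Mp$, then $\psi=-\varphi$ is strictly increasing by Lemma~\ref{lem:monotone}. On two letters of weight one, let $p=(2\pi+h,\pi-h)$ and $q=(2\pi-h,\pi+h)$, with $0<h<1$. The masses are equal, $N(p)=4+2\sin h$ and $N(q)=4-2\sin h$. Since $v'(2\pi)=u'(\pi)=0$, Lemma~\ref{lem:segment}(a) and \eqref{eq:mean}, which needs only equal masses, show that both cross integrals are $4+o(h^2)$.

Let $F=\varphi_\delta$ and $x>\delta$. For small $w$, averaging \eqref{eq:cycle} as in \eqref{eq:smoothcycle} gives
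\[
F(x+4w+2w\sin h)+F(x+4w-2w\sin h)-2F(x+4w)\ge o(h^2).
\]
Letting $h\to0$ and then $w\to0$ gives $F''(x)\ge0$. By Lemma~\ref{lem:smooth}, $\varphi$ is convex, so $\psi$ is concave. This proves the theorem.

For the corollary, \eqref{eq:balance} reads $\alpha t\dd v=(\beta v-\gamma)\dd t$. Since $v$ is not constant, $\alpha\neq0$, and we rescale to $\alpha=1$. Then $v$ is $C^1$ and $tv'=\beta v-\gamma$. If $\beta=0$, then $v=c-\gamma\ln t$, which cannot be both positive and nonconstant. Hence $v=c_1t^\beta+c_2$ with $\beta\ne0$, and positivity gives $c_1>0$ and $c_2\ge0$. For probability densities, $\ip{p,q}=c_1\int pq^\beta+c_2$, and Corollary~\ref{cor:gab} completes the proof. \qed

\end{document}
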